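\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\begin{document}

\title{Arithmetic Obstructions to Scaling Limits of Rotary Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bruno, Chen, Lin, Polyanskiy and Rigollet showed that softmax attention over $n$ random keys has a Poisson scaling limit. For full-dimensional keys, they proved that rotary position embeddings (RoPE) change only a constant in this limit, whatever the frequencies. We determine how far this extends. Let the keys lie on a manifold of dimension $k\ge1$, let the frequency vector $\theta$ generate a torus of dimension $r$, and let the best score be attained at one non-degenerate point. If $|m|^{k+r}\|m\cdot\theta\|\to\infty$ over integer vectors $m$, the Poisson limit holds at inverse temperature $n^{2/(k+r)}$. Otherwise every temperature schedule fails to give any non-degenerate limit, for almost every query. For arbitrary frequencies, even ones depending on $n$, selectivity requires $\beta_n\gtrsim n^{2/(k+r+1)}$, and this is sharp. For standard RoPE with base $b$ and head dimension $d$, the rank $r$ is the algebraic degree of $b^{2/d}$, and the existence of a limit is equivalent to a Diophantine inequality for $\pi$. For a finite vocabulary we find a random-lattice limit that is singular with respect to the Poisson law.
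\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Transformers are adapted to long contexts in two ways at once. The logits are multiplied by an inverse temperature $\beta_n$ that grows with the context length $n$, and the frequencies of the rotary position embedding \cite{Su} are rescaled \cite{PI,YaRN}. The two choices meet in the attention weights
\begin{equation}\label{eq:weights}
A_i=\frac{\exp(\beta_n\langle q,R_ix_i\rangle)}{\sum_{l=1}^n\exp(\beta_n\langle q,R_lx_l\rangle)},\qquad i=1,\dots,n,
\end{equation}
where $q\in\Sph$ is the query, $x_1,\dots,x_n\in\Sph$ are the keys, and $R_i$ is the rotation attached to relative position $i$.

Bruno, Chen, Lin, Polyanskiy and Rigollet \cite{BCLPR} found the scaling limits of these weights for random keys with a positive density. Attention is diffuse when $\beta_n\ll n^{2/(d-1)}$ and collapses onto one key when $\beta_n\gg n^{2/(d-1)}$. At the critical scale, the ordered weights converge to the softmax of a Poisson process. They also describe two ways in which this picture is robust. Without rotations, keys on a $k$-dimensional submanifold obey the same laws with $k$ in place of $d-1$ \cite[Section 2]{BCLPR}. With rotations and full-dimensional keys, the exponent and the Poisson limit survive for every choice of frequencies \cite[Theorem F.3]{BCLPR}.

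Neither statement covers low-dimensional keys that are also rotated. This case occurs already in the first layer, where the keys take finitely many values. Rotation adds dimensions to the set of keys, but the new dimensions are explored by a deterministic orbit. This leads to the following question.
\begin{quote}
\emph{For keys of low intrinsic dimension, which rotary frequencies admit a scaling limit, and how small can the frequencies make the critical inverse temperature?}
\end{quote}

\head{Our contributions.}
Let $k$ be the intrinsic dimension of the keys, let $r$ be the dimension of the torus of rotations, and put $D=k+r$.
\begin{itemize}
\item[\textbf{(C1)}] \emph{A necessary and sufficient condition for a scaling limit.} For $k\ge1$, the Poisson limit holds at $\beta_n\asymp n^{2/D}$ if the frequencies satisfy an explicit Diophantine condition. If they do not, then every schedule $\beta_n$ fails, for almost every query, to give a non-degenerate limit of any kind. Thus the frequency-free theorem of \cite{BCLPR} does not extend even to keys on a hypersurface.

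\item[\textbf{(C2)}] \emph{A sharp lower bound for all frequencies.} All weights vanish when $\beta_n\ll n^{2/(D+1)}$, however the frequencies depend on $n$. We construct frequencies that attain this scale. We also construct fixed frequencies for which attention alternates forever between diffuse and collapsed, at every schedule $n^a$ with $2/(D+1)<a<2/k$.

\item[\textbf{(C3)}] \emph{The arithmetic of standard RoPE.} For a rational base $b$, the rank $r$ is the degree of $b^{2/d}$. It equals $16$ for $b=10^4$ and $d=128$. A scaling limit exists if and only if $\pi$ satisfies a certain approximation inequality. Unconditionally, the Poisson limit holds for almost every interpolation factor, and it holds along a subsequence without interpolation when $k\ge r$.

\item[\textbf{(C4)}] \emph{A lattice law for finite vocabularies.} When $k=0$ the Poisson limit is impossible. For standard frequencies of even rank, with a random interpolation factor and query phase, the weights converge to the softmax of a thinned random affine lattice.
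\end{itemize}

\head{Related work.}
The closest work is \cite{BCLPR}. None of its theorems is contradicted here, since its RoPE theorem assumes a positive density near the orbit of the query. Hayase and Karakida \cite{HK} express the critical scale of a given attention row through its score gaps. Our problem is to find these gaps for rotary scores. Recurrence of rotations is used in \cite{Barbero,WavePrune} to exhibit failures of RoPE. The proof of (C2) refines the pigeonhole argument that appears there, which goes back to Dirichlet, by using a box that is thin in the direction of the score gradient. The dimension of the orbit closure and the irrationality measure of $\pi$ also appear in work on testing and expressivity of rotary models \cite{Testing,Regular}.

In extreme-value theory, deterministic rotations are known to have non-standard subsequential limits \cite{HaydnKupsa}, while noise that accumulates along the orbit restores the classical laws for every angle \cite{Faranda}. In our model the noise does not accumulate, and its dimension decides which angles are admissible. The necessity part of (C1) adapts the Fisher--Tippett doubling argument to blocks with different laws, observed only through their gaps. Random lattices are the known limit for visits of a random toral translation to a small target \cite{Marklof,DF}. For (C4) we follow that method. Because the frequencies vary only along a line, we need an equidistribution theorem of Shah and Yang \cite{SY}.

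\head{Notation.}
We write $\T=\R/\Z$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the distance to the nearest integer point. The ordered weights are $A_{(1)}\ge A_{(2)}\ge\cdots$. For random sequences, $\Rightarrow$ denotes convergence of finite-dimensional distributions. The points of a unit-rate Poisson process on $(0,\infty)$ are $\Gamma_1<\Gamma_2<\cdots$.

\head{Organization.}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:main} states (C1) and (C2), and Section~\ref{sec:standard} states (C3) and (C4). The proofs are in the appendices.

\section{Setup}\label{sec:setup}

Let $d=2L\ge4$. RoPE with frequencies $\vartheta\in\R^L$ rotates the $j$-th coordinate plane of the key at position $i$ by the angle $i\vartheta_j$. The frequencies may satisfy integer relations, so we fix an injective homomorphism $B:\T^r\to\T^L$, given by an integer matrix with $1\le r\le L$, and write
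\[
\vartheta/2\pi=B\theta \pmod 1,\qquad \theta\in\T^r .
\]
Let $R(\phi)$ be the rotation by the angles $2\pi B\phi$, so that $R_i=R(i\theta)$. The choice $r=L$, $B=\mathrm{Id}$ covers all frequencies. We call $\theta$ \emph{irrational} if $\|m\cdot\theta\|>0$ for all $m\in\Z^r\setminus\{0\}$. If the closure of $\Z\vartheta/2\pi$ in $\T^L$ is a nontrivial connected group, taking $B$ onto that group makes $\theta$ irrational.

We treat together all queries $R(-\psi)q$ in the orbit of $q$, and call $\psi\in\T^r$ the \emph{query phase}. The score of key $i$ in \eqref{eq:weights} is then $f(\psi+i\theta,x_i)$, where
\[
f(\phi,x)=\langle q,R(\phi)x\rangle .
\]

\begin{assumption}[Keys of intrinsic dimension $k$]\label{a:keys}
The keys are i.i.d. Their law $\mu$ has a continuous positive density $\rho$ on a compact smooth $k$-dimensional submanifold $M\subset\Sph$ without boundary. For $k=0$, $M$ is a finite vocabulary with counting measure.
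\end{assumption}

\begin{assumption}[Non-degenerate best match]\label{a:contact}
The function $f$ has a unique maximizer $(\phi^*,x^*)$ on $\T^r\times M$, and its Hessian $-\mathsf H$ at this point is negative definite.
\end{assumption}

We set
\[
D=k+r,\qquad C(q)=\frac{(2\pi)^{D/2}\rho(x^*)}{\Gamma(D/2+1)\sqrt{\det\mathsf H}} .
\]
Assumption~\ref{a:contact} is open in $q$. Neither it nor $C(q)$ changes along the orbit of $q$. It holds in the following two situations.

\smallskip\noindent\emph{Queries on the key manifold.}
Suppose that $q\in M$ has a nonzero component in every rotary plane, and that its orbit meets $M$ only at $q$, with no common tangent direction. The assumption then follows from $1-f(\phi,x)=\frac12|R(-\phi)q-x|^2$.

\smallskip\noindent\emph{Every positive codimension.}
Fix $B$ and $0\le k\le d-2$. Let $y\in\Sph$ have a nonzero component in every rotary plane, and take $q$ close to $y$ but off its orbit. Then $\phi\mapsto\langle q,R(\phi)y\rangle$ has a unique non-degenerate maximizer $\phi_0$, because this is so for $q=y$. Choose a $(k+1)$-dimensional subspace $E\subset y^\perp$ that is not orthogonal to $R(-\phi_0)q$, and put
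\[
M=\{\sqrt{1-\delta^2}\,y+\delta v:\ v\in E,\ |v|=1\}.
\]
Maximizing $f$ over $v$ gives $\sqrt{1-\delta^2}\langle q,R(\phi)y\rangle+\delta|\mathbf P_ER(-\phi)q|$, where $\mathbf P_E$ is the projection onto $E$. For small $\delta$ the second term is uniformly small. It is also $C^2$-small near $\phi_0$, where the maximum over $v$ is unique and non-degenerate. Hence Assumption~\ref{a:contact} holds.

\section{Scaling limits of rotary attention weights}\label{sec:main}

\subsection{A heuristic for the arithmetic condition}
A key competes for attention when its phase $\psi+i\theta$ and its content $x_i$ are both within $\varepsilon=\beta_n^{-1/2}$ of $(\phi^*,x^*)$. With independent uniform phases there would be about $n\varepsilon^D$ such keys, which suggests the critical scale $n^{2/D}$.

Now suppose that $n\|m\cdot\theta\|$ is small for some integer vector $m$. The first $n$ phases then lie close to parallel hypersurfaces spaced $1/|m|$ apart. The softmax detects the empty space between them if $1/|m|\gtrsim n^{-1/D}$. Both conditions can be met at arbitrarily large $n$ exactly when $|m|^D\|m\cdot\theta\|$ does not tend to infinity.

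This heuristic does not rule out a limit. Softmax ignores a common shift of the scores, and $\beta_n$ could be retuned at each $n$ to follow the geometry of the orbit. The main theorem shows that no such retuning succeeds.

\subsection{Existence of a limit}
We say that \emph{the Poisson law holds} if the following is true whenever $\beta_nn^{-2/D}\to\gamma\in[0,\infty]$. If $\gamma=0$ then $A_{(1)}\to0$ in probability. If $\gamma=\infty$ then $A_{(1)}\to1$ in probability. Otherwise
\begin{equation}\label{eq:poisson}
(A_{(j)})_{j\ge1}\Rightarrow\Bigl(\frac{e^{-Y_j}}{\sum_le^{-Y_l}}\Bigr)_{j\ge1},\qquad Y_j=\gamma\Bigl(\frac{\Gamma_j}{C(q)}\Bigr)^{2/D}.
\end{equation}
This is the trichotomy of \cite{BCLPR} with $D$ in place of $d-1$. More generally, a limit $(W_j)$ of the ordered weights is \emph{non-degenerate} if $W_2>0$ almost surely.

\begin{theorem}[Arithmetic dichotomy]\label{thm:dichotomy}
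Under Assumptions~\ref{a:keys} and~\ref{a:contact}, let $k\ge1$ and let $\theta$ be irrational. Consider the condition
\begin{equation}\label{eq:dio}
|m|^{D}\,\|m\cdot\theta\|\longrightarrow\infty\qquad\text{as }|m|\to\infty,\ m\in\Z^r .
\end{equation}
\begin{enumerate}
\item If \eqref{eq:dio} holds, then the Poisson law holds for every $\psi$.
\item If \eqref{eq:dio} fails, then for every deterministic sequence $\beta_n>0$, the set of $\psi$ for which the ordered weights converge in distribution to a non-degenerate limit has measure zero.
\end{enumerate}
\end{theorem}

In part (2) the schedule may depend on $\mu$, on $\theta$ and on the orbit of $q$, and the limit may depend on $\psi$. By Fubini's theorem, a given schedule fails for almost every $q\in\Sph$ satisfying Assumption~\ref{a:contact}. Condition \eqref{eq:dio} holds for almost every $\theta$ and fails on a dense $G_\delta$ set. Part (1) is proved in Appendix~\ref{app:suff} and part (2) in Appendix~\ref{app:nec}.

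\subsection{A lower bound for all frequencies}
The next estimate needs neither an arithmetic condition nor Assumption~\ref{a:contact}.

\begin{theorem}[Lower bound on the critical scale]\label{thm:lower}
Under Assumption~\ref{a:keys}, there is a constant $C$, depending only on $\mu$ and $B$, such that for all $q$, $\psi$, $\theta$, $n$ and $\beta_n\ge1$,
\[
\E A_{(1)}\le C\,\frac{\beta_n^{(D+1)/2}}{n}.
\]
\end{theorem}

Taking $r=L$, no rescaling of the frequencies keeps attention selective when $\beta_n\ll n^{2/(k+L+1)}$. The exponent involves $D+1$ because a slowly drifting phase changes the score linearly in the position, so that one rotary direction counts twice. This effect does occur.

\begin{theorem}[Sharpness and oscillation]\label{thm:sharp}
Under Assumptions~\ref{a:keys} and~\ref{a:contact}, fix $\psi\ne\phi^*$.
\begin{enumerate}
\item There are frequencies $\theta_n$ for which $\liminf\E A_{(1)}>0$ at $\beta_n=n^{2/(D+1)}$. If $k\ge1$, these frequencies give $A_{(1)}\to1$ in probability whenever $\beta_nn^{-2/(D+1)}\to\infty$.
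\item If $k\ge1$, there is a dense $G_\delta$ set of fixed $\theta\in\T^r$ such that, for every $\beta_n=n^a$ with $2/(D+1)<a<2/k$,
\[
\liminf_{n\to\infty}\E A_{(1)}=0,\qquad\limsup_{n\to\infty}\E A_{(1)}=1 .
\]
\end{enumerate}
\end{theorem}

The frequencies in part (2) do not even have a critical exponent. Both theorems are proved in Appendix~\ref{app:lower}.

\section{Scaling limits for the standard frequencies}\label{sec:standard}

Standard RoPE with rational base $b>1$ and interpolation factor $s>0$ has the frequencies
\[
\vartheta_j=\omega^{j-1}/s,\qquad \omega=b^{-2/d},\qquad j=1,\dots,L .
\]
The additive group generated by $1,\omega,\dots,\omega^{L-1}$ has rank $r=[\Q(\omega):\Q]$. Let $\xi=(\xi_1,\dots,\xi_r)$ be a basis of this group, and let $B$ be the integer matrix with $(B\xi)_j=\omega^{j-1}$. The rows of $B$ generate $\Z^r$, so $B$ is injective on $\T^r$. We are thus in the setting of Section~\ref{sec:setup} with
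\[
\theta=\frac{\xi}{2\pi s}.
\]
For $d=128$, the $2$-adic valuation of $\omega$ gives the following ranks.
\[
\begin{array}{c|ccc}
b&10^4&5\cdot10^5&10^6\\ \hline
r&16&64&32
\end{array}
\]
In particular, the exponent $2/(k+r)$ is not monotone in the base.

\subsection{Keys of positive dimension}

\begin{theorem}[Standard frequencies]\label{thm:standard}
Under Assumptions~\ref{a:keys} and~\ref{a:contact}, let $k\ge1$.
\begin{enumerate}
\item Let $s=1$. Some schedule $\beta_n$ gives a non-degenerate limit on a set of query phases of positive measure if and only if
\begin{equation}\label{eq:pi}
|m|^{k+r}\dist(m\cdot\xi,\,2\pi\Z)\longrightarrow\infty\qquad\text{as }|m|\to\infty,\ m\in\Z^r .
\end{equation}
\item Let $s=1$ and $k\ge r$. There is a subsequence of context lengths along which the Poisson law holds for every $\psi$.
\item For almost every $s>0$, the Poisson law holds for every $\psi$.
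\item If $s=s_n$ and $n^{1/D}\ll s_n\ll n^{(k+1)/D}$, the Poisson law holds for every $\psi$.
\end{enumerate}
\end{theorem}

We do not decide \eqref{eq:pi} for $b=10^4$ and $d=128$. Part (1) shows that any extension of the limit theorem of \cite{BCLPR} to this setting would prove it. When $r=1$, as for $b=10^4$ and $d=8$, the inequality holds if the irrationality exponent of $\pi$ is less than $k+2$. The bound $7.11$ of \cite{ZZ} then covers $k\ge6$, and the value $2$ stated in the preprint \cite{OpenAI} would cover every $k\ge1$. Our proofs use neither result.

\subsection{Finite vocabularies}
For $k=0$ and deterministic frequencies and query, the Poisson law is impossible. Indeed, take the best pair of a position and a word, and then the best pair among the remaining positions. Both occur with probability at least $\min_x\mu\{x\}^2$, so the law of $A_{(2)}/A_{(1)}$ has an atom of at least this mass for every $n\ge2$. Under \eqref{eq:poisson} the limiting ratio has no atoms.

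Averaging over the interpolation factor and the query phase produces a different limit. Let $\mathcal G\subset\R\times\R^r$ be a Haar-random unimodular lattice translated by a uniform point of its fundamental domain. Keep each point $(u,z)\in\mathcal G$ with $0<u\le1$ independently with probability $\mu\{x^*\}$. Let $Y_1'\le Y_2'\le\cdots$ be the values of $\frac\gamma2z^\top\mathsf Hz$ at the points kept.

\begin{theorem}[Lattice law]\label{thm:lattice}
Under Assumptions~\ref{a:keys} and~\ref{a:contact}, let $k=0$ and let $r$ be even. Let $s$ have a density on a compact subinterval of $(0,\infty)$, let $\psi$ be uniform, and let $s$, $\psi$ and the keys be independent. If $\beta_nn^{-2/r}\to\gamma\in(0,\infty)$, then
\[
(A_{(j)})_{j\ge1}\Rightarrow\Bigl(\frac{e^{-Y'_j}}{\sum_le^{-Y'_l}}\Bigr)_{j\ge1}.
\]
This law and the law in \eqref{eq:poisson} are mutually singular.
\end{theorem}

The processes $(Y_j)$ and $(Y'_j)$ have the same mean measure. They differ in that the lattice imposes exact multiplicative relations on the weights. Appendix~\ref{app:standard} contains the proofs for this section.

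\section{Conclusion}

For full-dimensional keys, the critical exponent and the Poisson form of the limit do not depend on the rotary frequencies. For keys of lower dimension with a non-degenerate best match, the frequencies determine the exponent, and for $k\ge1$ condition \eqref{eq:dio} decides whether a limit exists. No choice of frequencies gives selectivity below $n^{2/(D+1)}$. These statements concern independent keys, a fixed head dimension and exact arithmetic. For the usual base and head dimension without interpolation, the remaining question is the number-theoretic inequality \eqref{eq:pi}.

\appendix

\section{Notation and Shared Lemmas}\label{app:shared}

Assumptions~\ref{a:keys} and~\ref{a:contact} are in force, except in the proof of Theorem~\ref{thm:lower}, which uses only the first. The positive constants $c,C$ do not depend on $n$ or $\psi$. Define the score deficits
\[
T(\phi,x)=f(\phi^*,x^*)-f(\phi,x),\qquad T_i=T(\psi+i\theta,x_i),
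\]
with order statistics $T_{(1)}\le T_{(2)}\le\cdots$. Since $1/A_{(1)}=\sum_ie^{-\beta_n(T_i-T_{(1)})}$, the largest weight is nondecreasing in $\beta_n$. Put
\[
F_\phi(t)=\mu\{x:T(\phi,x)\le t\},\qquad F(t)=\int_{\T^r}F_\phi(t)\,d\phi,\qquad
\Lambda_n^\psi(t)=\sum_{i=1}^nF_{\psi+i\theta}(t).
\]
We drop $\psi$ from the notation when it is fixed. By definition,
\begin{equation}\label{eq:cocycle}
\Lambda_{2n}^\psi=\Lambda_n^\psi+\Lambda_n^{\psi+n\theta},\qquad\int_{\T^r}\Lambda_n^\psi(t)\,d\psi=nF(t).
\end{equation}

\begin{lemma}[Local geometry]\label{lem:local}
The following estimates hold uniformly in $\phi$ and $x$.
\begin{enumerate}
\item[(a)] We have $T(\phi,x)\asymp\|\phi-\phi^*\|^2+|x-x^*|^2$, and $F(t)\sim C(q)t^{D/2}$ as $t\downarrow0$. For all $t\ge0$, $F(t)\le Ct^{D/2}$ and $F_\phi(t)\le Ct^{k/2}$.
\item[(b)] The function $\sqrt{T(\cdot,x)}$ is $\kappa$-Lipschitz for some constant $\kappa$.
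\item[(c)] If $k\ge1$, there is $t_0>0$ such that, whenever $0<2h\le\ell$ and $t+\ell\le t_0$,
\[
F_\phi(t+h)-F_\phi(t)\le C\sqrt{h/\ell}\;F_\phi(t+\ell).
\]
The same inequality holds for $\Lambda_n$, which is therefore continuous on $(-\infty,t_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Taylor's formula and compactness. The constant $C(q)$ is $\rho(x^*)$ times the volume of the ellipsoid $\{z^\top\mathsf Hz\le2\}$.

For (b), let $K$ bound the norm of $\nabla_\phi^2T$. Evaluating $T\ge0$ at $\phi-\nabla_\phi T/K$ gives $|\nabla_\phi T|^2\le2KT$.

For (c), choose $t_0$ so small that $\{T\le t_0\}$ lies well inside a product of coordinate balls on which $\nabla_x^2T\asymp\mathrm{Id}$. Let $\tau=\min_xT(\phi,x)$. We may assume $t+h\ge\tau$, since otherwise the left side vanishes. Along each ray from the minimizer, the increment of $T(\phi,\cdot)$ between radii $\varrho<\varrho'$ is comparable to $\varrho'^2-\varrho^2$. The shell $\{t<T\le t+h\}$ therefore has radial thickness at most $C\sqrt h$. The set $\{T\le t+\ell\}$ has radii comparable to $\sqrt w$, where $w=t+\ell-\tau\ge\ell/2$. Hence the shell has mass at most $C\sqrt h\,w^{(k-1)/2}$, while $F_\phi(t+\ell)\ge cw^{k/2}$. Summing over positions gives the claim for $\Lambda_n$.
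\end{proof}

For $\varepsilon>0$ set
\[
\lambda(n,\varepsilon)=\min\Bigl\{n,\ \min_{m\in\Z^r\setminus\{0\}}\max\bigl(n\|m\cdot\theta\|,\ \varepsilon|m|\bigr)\Bigr\}.
\]

\begin{lemma}[Counting along the orbit]\label{lem:count}
Let $\delta=(r+1)/\lambda(n,\varepsilon)$. For all $\theta$, $\psi$ and $t\ge0$,
\[
(1-2\delta)\,nF\bigl((\sqrt t-\kappa\delta\varepsilon)_+^2\bigr)\le\Lambda_n^\psi(t)\le(1+2\delta)\,nF\bigl((\sqrt t+\kappa\delta\varepsilon)^2\bigr).
\]
\end{lemma}

\begin{proof}
The following two lattices in $\R^{r+1}$ are dual to each other:
\begin{equation}\label{eq:lattice}
\begin{aligned}
\mathcal L&=\{(i/n,\ (i\theta+\nu)/\varepsilon):\ i\in\Z,\ \nu\in\Z^r\},\\
\mathcal L^*&=\{(n(m_0-m\cdot\theta),\ \varepsilon m):\ m_0\in\Z,\ m\in\Z^r\}.
\end{aligned}
\end{equation}
Nonzero vectors of $\mathcal L^*$ have length at least $\lambda(n,\varepsilon)$. The covering radius of a lattice, multiplied by the length of a shortest nonzero dual vector, is at most the dimension \cite{Ban}. So the Voronoi cells of $\mathcal L$ have radius at most $\delta$.

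Under $(u,z)\mapsto(u,\psi+\varepsilon z)$ these cells give a tiling of $\R\times\T^r$ by sets $V_i$, $i\in\Z$, each of volume $1/n$. Every $(u,\phi)\in V_i$ satisfies $|u-i/n|\le\delta$ and $\|\phi-\psi-i\theta\|\le\delta\varepsilon$. Fix $x$, and take the union of the $V_i$ with $1\le i\le n$ and $T(\psi+i\theta,x)\le t$. By Lemma~\ref{lem:local}(b), this union contains
\[
(\delta,1-\delta)\times\{\phi:\sqrt{T(\phi,x)}\le\sqrt t-\kappa\delta\varepsilon\}
\]
and is contained in $[-\delta,1+\delta]\times\{\phi:\sqrt{T(\phi,x)}\le\sqrt t+\kappa\delta\varepsilon\}$. Compare volumes and integrate over $x$.
\end{proof}

\begin{lemma}[Poisson representation]\label{lem:rep}
Let $k\ge1$ and $Q_n(u)=\inf\{t:\Lambda_n(t)\ge u\}$. Suppose that $Q_n(u)\to0$ for every $u>0$. Then $\Gamma_{n,j}=\Lambda_n(T_{(j)})$ satisfies $(\Gamma_{n,j})_j\Rightarrow(\Gamma_j)_j$, and $T_{(j)}=Q_n(\Gamma_{n,j})$ almost surely.
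\end{lemma}

\begin{proof}
Almost surely no $T_i$ lies in an interval $(t,t']$ with $\Lambda_n(t)=\Lambda_n(t')$. This gives the last claim. For fixed $u$ and large $n$, continuity of $\Lambda_n$ gives
\[
\sum_i\PP(\Lambda_n(T_i)<u)=\sum_i\PP(T_i<Q_n(u))=u,
\]
and each term is at most $CQ_n(u)^{k/2}\to0$. The Poisson limit theorem for independent rare events shows that the points $\Lambda_n(T_i)$ converge to a unit-rate Poisson process on $[0,\infty)$.
\end{proof}

\begin{lemma}[Passing to the weights]\label{lem:softmax}
Suppose that $(\beta_nT_{(j)})_j\Rightarrow(Y_j)_j$, where the $Y_j$ are finite and tend to infinity almost surely, and that $\sup_n\E\sum_ie^{-\beta_nT_i/2}<\infty$. Then $(A_{(j)})_j\Rightarrow(e^{-Y_j}/\sum_le^{-Y_l})_j$.
\end{lemma}

\begin{proof}
Fatou's lemma shows that $\sum_le^{-Y_l}$ is finite almost surely. Moreover,
\[
\sum_{j>J}e^{-\beta_nT_{(j)}}\le e^{-\beta_nT_{(J)}/2}\sum_ie^{-\beta_nT_i/2}.
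\]
The right side tends to zero in probability as $n\to\infty$ and then $J\to\infty$. Thus the denominator converges jointly with the numerators.
\end{proof}

\section{Sufficiency: Proof of Theorem~\ref{thm:dichotomy}(1)}\label{app:suff}

\begin{proposition}\label{prop:suff}
Let $k\ge1$, and allow $\theta$ to depend on $n$. Along any sequence of context lengths with $\lambda(n,n^{-1/D})\to\infty$, the Poisson law holds for every $\psi$.
\end{proposition}

\begin{proof}
Lemmas~\ref{lem:local}(a) and~\ref{lem:count}, with $\varepsilon=n^{-1/D}$, give for $y\ge0$
\[
\Lambda_n(yn^{-2/D})\to C(q)y^{D/2},\qquad\Lambda_n(yn^{-2/D})\le C(1+y)^{D/2}.
\]
The first relation implies $n^{2/D}Q_n(u)\to(u/C(q))^{2/D}$ locally uniformly. For $\gamma\in(0,\infty)$, Lemma~\ref{lem:rep} then yields $(\beta_nT_{(j)})_j\Rightarrow(Y_j)_j$. The second relation gives the moment bound in Lemma~\ref{lem:softmax}, and \eqref{eq:poisson} follows.

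The first weight in \eqref{eq:poisson} tends almost surely to $0$ as $\gamma\to0$ and to $1$ as $\gamma\to\infty$. Monotonicity of $A_{(1)}$ in $\beta_n$ therefore settles the cases $\gamma=0$ and $\gamma=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(1)]
Suppose that $\lambda(n,n^{-1/D})\le K$ along a subsequence. Then there are vectors $m\ne0$ with $\|m\cdot\theta\|\le K/n$ and $|m|\le Kn^{1/D}$. Irrationality forces $|m|\to\infty$, while $|m|^D\|m\cdot\theta\|\le K^{D+1}$. This contradicts \eqref{eq:dio}, so Proposition~\ref{prop:suff} applies.
\end{proof}

\section{Necessity: Proof of Theorem~\ref{thm:dichotomy}(2)}\label{app:nec}

Fix a schedule $\beta_n$. Let $G$ be the set of $\psi$ for which the ordered weights have a non-degenerate limit $(W_j)$. It is a Borel set, because the law of the weights depends continuously on $\psi$. We assume that $G$ has positive measure and derive \eqref{eq:dio}. Steps 1--3 show that adjacent blocks of $n$ positions must have asymptotically the same law of the best score. Step 4 shows that a failure of \eqref{eq:dio} prevents this.

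Since $\E W_1>0$, Theorem~\ref{thm:lower} gives
\begin{equation}\label{eq:poly}
\beta_n\ge c\,n^{2/(D+1)}\qquad\text{for large }n .
\end{equation}
The orbit of $\theta$ is dense, so $\Lambda_n^\psi(t)\to\infty$ for every $t>0$ and every $\psi$. Hence $Q_n(u)\to0$, Lemma~\ref{lem:rep} applies, and $T_{(1)}\to0$ in probability.

A \emph{profile} is a continuous nondecreasing function $\Lambda:\R\to[0,\infty)$ with $\Lambda(-\infty)=0$ and $\Lambda(+\infty)=\infty$. We use Khinchin's convergence of types theorem \cite[Proposition 0.2]{Resnick}, applied to $1-e^{-H_n}$, in the following form. Suppose that the $H_n\ge0$ are nondecreasing, that $\Lambda,\Lambda'$ are profiles, and that
\[
H_n(a_n+y/b_n)\to\Lambda(y),\qquad H_n(a_n'+y/b_n')\to\Lambda'(y)\qquad\text{for all }y .
\]
Then $b'_n/b_n\to\chi\in(0,\infty)$, and $\Lambda(y)=\Lambda'(\chi y+\chi')$ for some $\chi'\in\R$. If $\Lambda=\Lambda'$, then $\chi=1$.

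\medskip\noindent\emph{Step 1. The limit does not depend on the query phase.}
The scores for $\psi+\theta$ have the law of the scores for $\psi$ at positions $2,\dots,n+1$. Both rows are thus obtained by adding one key to the positions $2,\dots,n$. The weight of the added key $i$ is at most
\[
\exp\bigl(-\beta_n(T_i-\min_{2\le j\le n}T_j)\bigr).
\]
This tends to zero in probability, because $\beta_n\to\infty$, the minimum tends to zero in probability, and $\PP(T_i\le t)\le Ct^{k/2}$. Hence $G$ and the limit law are invariant under $\psi\mapsto\psi+\theta$. This translation is ergodic. So $G$ has full measure, and after removing a null set, the law of $(W_j)$ is the same for all $\psi\in G$.

\medskip\noindent\emph{Step 2. The weights determine the profile.}
Put $a_n(\psi)=\int_1^2Q_n^\psi(u)\,du$, and note that $a_n(\psi)\to0$. We claim that there is a single profile $\Lambda$ such that
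\begin{equation}\label{eq:profile}
\Lambda_n^\psi\bigl(a_n(\psi)+y/\beta_n\bigr)\longrightarrow\Lambda(y)\qquad\text{for all }y\in\R,\ \psi\in G .
\end{equation}

Fix $\psi\in G$. The variables $\beta_n(T_{(2)}-T_{(1)})=\log(A_{(1)}/A_{(2)})$ are tight. For $0<u<v$, the event $\{\Gamma_{n,1}<u,\ \Gamma_{n,2}>v\}$ has positive limiting probability. It follows that $\beta_n(Q_n(v)-Q_n(u))$ is bounded. By Helly's theorem, every subsequence has a further subsequence along which $\beta_n(Q_n-a_n)$ converges, at continuity points, to a nondecreasing left-continuous function $Q:(0,\infty)\to\R$ with $\int_1^2Q=0$.

Write $Z_j=Q(\Gamma_j)$. Lemma~\ref{lem:rep} gives
\begin{equation}\label{eq:gaps}
(e^{Z_1-Z_j})_{j\ge1}\overset{d}{=}(W_j/W_1)_{j\ge1}.
\end{equation}
The right side is summable, so $Q$ is unbounded above. Its generalized inverse $\Lambda$ is therefore finite, with $\Lambda(-\infty)=0$ and $\Lambda(+\infty)=\infty$. Along the subsequence, \eqref{eq:profile} holds at the continuity points of $\Lambda$. Write $\widetilde\Lambda_n(y)$ for its left side. By Lemma~\ref{lem:local}(c), for $h\le1/2$ and large $n$,
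\[
\widetilde\Lambda_n(y+h)-\widetilde\Lambda_n(y)\le C\sqrt h\,\widetilde\Lambda_n(y+1).
\]
Hence $\Lambda$ is continuous, and so it is a profile.

It remains to show that \eqref{eq:gaps} determines $Q$. For $g>0$ let $h_g(u)=\Lambda(Q(u)+g)$, so that $h_g(u)\ge u$. For $0<p<1$, the Mecke formula for the Poisson process $(\Gamma_j)$ gives
\[
\E\sum_j(1-p)^{\#\{i\ne j:\ Z_i\le Z_j+g\}}=\int_0^\infty e^{-p\,h_g(u)}\,du<\infty .
\]
The left side involves only differences of the $Z_j$, so it is determined by \eqref{eq:gaps}. By uniqueness of Laplace transforms, the image of Lebesgue measure under $h_g$ is determined. So is $h_g$ itself, being nondecreasing and left-continuous. Finally,
\[
Q(v)-Q(u)=\inf\{g>0:h_g(u)\ge v\}\qquad\text{for }u<v .
\]
Together with $\int_1^2Q=0$, this determines $Q$. The limit is thus independent of the subsequence and of $\psi$, which proves \eqref{eq:profile}.

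Since $0\le\Lambda_{n+1}(t)-\Lambda_n(t)\le Ct_+^{k/2}$, we also have $\Lambda_{n+1}(a_n+y/\beta_n)\to\Lambda(y)$. Convergence of types then gives
\begin{equation}\label{eq:slow}
\beta_{n+1}/\beta_n\longrightarrow1 .
\end{equation}

\medskip\noindent\emph{Step 3. Adjacent blocks have the same centering.}
We prove that
\begin{equation}\label{eq:blocks}
d_n(\psi):=\sup_t\bigl|e^{-\Lambda_n^\psi(t)}-e^{-\Lambda_n^{\psi+n\theta}(t)}\bigr|\longrightarrow0\qquad\text{in measure on }\T^r .
\end{equation}
By monotonicity and the continuity of $\Lambda$, the convergence \eqref{eq:profile} is uniform in $y$ after applying $x\mapsto e^{-x}$. Translations preserve measure, so this uniform convergence also holds in measure when $\psi$ is replaced by $\psi+n\theta$. Given any subsequence, we can therefore pass to a further one along which both convergences hold for almost every $\psi$.

Fix such a $\psi$, and let $\Delta\in[0,\infty]$ be any limit point of
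\[
\Delta_n(\psi)=\beta_n|a_n(\psi+n\theta)-a_n(\psi)| .
\]
Let $\underline a_n$ be the smaller of the two centerings. By \eqref{eq:cocycle}, along a subsequence realizing $\Delta$,
\[
\Lambda_{2n}^\psi(\underline a_n+y/\beta_n)\longrightarrow\Lambda(y)+\Lambda(y-\Delta).
\]
Compare this with \eqref{eq:profile} at length $2n$. By convergence of types, $\beta_{2n}/\beta_n\to\chi\in(0,\infty)$ along this subsequence, and
\begin{equation}\label{eq:refine}
\Lambda(y)+\Lambda(y-\Delta)=\Lambda(Sy),\qquad Sy=\chi y+\chi' .
\end{equation}
In particular $\Lambda(y)\le\Lambda(Sy)\le2\Lambda(y)$. If $\chi\ne1$, let $y_0$ be the fixed point of $S$.

If $\chi<1$, iteration gives $\Lambda(y)\le\Lambda(y_0)$ for all $y$. This is impossible for a profile.

Suppose that $\chi>1$. For $y<y_0$ we have $\Lambda(y)\le\Lambda(S^jy)\to0$, so $\Lambda$ vanishes on $(-\infty,y_0]$. For $y>y_0$ we have $2^j\Lambda(y)\ge\Lambda(S^jy)\to\infty$, so $\Lambda(y)>0$. If $\Delta>0$, then \eqref{eq:refine} gives $\Lambda(y)=\Lambda(Sy)$ on $(y_0,y_0+\Delta)$. For such $y$ we would get $\Lambda(y)=\Lambda(S^{-j}y)\to\Lambda(y_0)=0$, a contradiction. Thus $\Delta=0$ and $\Lambda(Sy)=2\Lambda(y)$. It follows that $\log\Lambda(y)/\log y\to\log2/\log\chi$ as $y\to\infty$. So at most one value $\chi_0>1$ is compatible with $\Lambda$.

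Every subsequence of $\beta_{2n}/\beta_n$ therefore has a further subsequence tending to $1$ or to $\chi_0$. By \eqref{eq:slow}, consecutive terms have ratio tending to one, so the whole sequence converges. The limit $1$ would give $\beta_{2^j}=2^{o(j)}$, contrary to \eqref{eq:poly}. Hence we are always in the case $\chi>1$, and every limit point $\Delta$ is zero. Along the subsequence chosen at the start, $d_n(\psi)\to0$ for almost every $\psi$. This proves \eqref{eq:blocks}.

\medskip\noindent\emph{Step 4. A resonance separates the blocks.}
Suppose that \eqref{eq:dio} fails, so that $|m|^D\|m\cdot\theta\|\le K$ along a sequence with $|m|\to\infty$. Replace each $m$ by a minimizer of $\|m'\cdot\theta\|$ over $0<|m'|\le|m|$. The bound is preserved, and still $|m|\to\infty$ because $\theta$ is irrational. Put
\[
\zeta=\|m\cdot\theta\|,\qquad n=\lfloor1/(10\zeta)\rfloor,\qquad\varepsilon=1/|m| .
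\]
Far enough along the sequence, $0.09\le n\zeta\le0.1$, and so $n\varepsilon^D\ge0.09/K$. The minimality of $m$ gives $\lambda(n,\varepsilon)\ge0.09$.

By Lemma~\ref{lem:local}(a), there is $\eta\in(0,1)$, independent of $m$, such that $T(\phi,x)\le\eta\varepsilon^2$ implies $\|\phi-\phi^*\|\le\varepsilon/10$. Set $t=\eta\varepsilon^2$. Lemma~\ref{lem:count} and \eqref{eq:cocycle} give constants $C_1,c_1>0$ with
\[
\sup_\psi\Lambda_n^\psi(t)\le C_1n\varepsilon^D,\qquad\int_{\T^r}\Lambda_n^\psi(t)\,d\psi\ge2c_1n\varepsilon^D .
\]
The set $E_n=\{\psi:\Lambda_n^\psi(t)\ge c_1n\varepsilon^D\}$ therefore has measure at least $c_1/C_1$.

If $F_{\psi+i\theta}(t)$ and $F_{\psi+i'\theta}(t)$ are both positive, then $\|(i'-i)\theta\|\le\varepsilon/5$, and hence $\|(i'-i)m\cdot\theta\|\le0.2$. But for $1\le i\le n$ and $4n<i'\le5n$ we have $0.27\le(i'-i)\zeta\le0.5$. Consequently $\Lambda_n^{\psi+4n\theta}(t)=0$ for $\psi\in E_n$. On $E_n$ we obtain
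\[
\sum_{j=0}^3d_n(\psi+jn\theta)\ge1-e^{-\Lambda_n^\psi(t)}\ge1-e^{-0.09c_1/K}.
\]
By \eqref{eq:blocks} the left side tends to zero in measure. This contradiction completes the proof.\qed

\section{Arbitrary Frequencies: Proofs of Theorems~\ref{thm:lower} and~\ref{thm:sharp}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $t=1/\beta_n$. Let $(i_0,\bar x)$ maximize $f(\psi+i\theta,x)$ over $1\le i\le n$ and $x\in M$, and put $\bar\phi=\psi+i_0\theta$. At $(\bar\phi,\bar x)$ the gradient of $f$ along $M$ vanishes. Let $g$ be its gradient in $\phi$.

Let $\Pi\subset\R^r$ be a box with one side of length $ct$ parallel to $g$ and $r-1$ sides of length $c\sqrt t$. If $g=0$, the orientation is arbitrary. The first two derivatives of $f$ are bounded uniformly in $q$. For small $c$, Taylor's formula therefore gives
\begin{equation}\label{eq:box}
f(\bar\phi+v,x)\ge f(\bar\phi,\bar x)-t\qquad\text{for }v\in\Pi-\Pi,\ x\in M,\ |x-\bar x|\le c\sqrt t .
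\end{equation}

Let $N=\lceil n/2\rceil$. By averaging, some translate of $\Pi$ in $\T^r$ contains $h\theta$ for at least $N\operatorname{vol}(\Pi)\ge cnt^{(r+1)/2}$ integers $0\le h<N$. Subtracting the smallest of them, we find as many integers $0\le h<N$ with $\pm h\theta\in\Pi-\Pi$ modulo $\Z^r$. For one choice of sign, all the positions $i_0\pm h$ lie in $\{1,\dots,n\}$.

Let $X$ be the number of these positions whose key is within $c\sqrt t$ of $\bar x$. Then $X$ is binomial with $\E X\ge cnt^{(D+1)/2}$. By \eqref{eq:box}, each of these $X$ keys has weight at least $A_{(1)}/e$. Hence $A_{(1)}\le\min(1,e/X)\le2e/(1+X)$. The bound $\E(1+X)^{-1}\le1/\E X$ for binomial variables finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
Replacing $q$ by $R(-\psi)q$, we may assume that $\psi=0$ and that the last coordinate $z^*$ of $\phi^*$ is nonzero in $\T$. Write $\phi=(\phi',z)$ and $w=(\phi',x)$, and let $\tau(z)=\min_wT$. By the implicit function theorem and Assumption~\ref{a:contact}, there is an interval around $z^*$ on which the minimizer $w(z)$ is smooth, $\tau''>0$, and
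\[
T-\tau(z)\asymp\dist(w,w(z))^2\qquad\text{for all }w .
\]
Outside this interval $\tau$ is bounded away from zero.

\medskip\noindent\emph{Step 1. The frequencies.}
Let $P$ be a large prime with $z^*\notin P^{-1}\Z$; the last requirement excludes at most one prime. Of the two points of $P^{-1}\Z$ adjacent to $z^*$, let $z_0$ be one where $\tau$ is smaller. Put
\[
\sigma=(z^*-z_0)/2,\qquad\bar\tau=\tau(z_0+\sigma),\qquad(\bar\phi',\bar x)=w(z_0+\sigma).
\]
Then $\bar\tau<\tau(z_0)$. If $k\ge1$, we take $P$ so large that $\bar\tau<t_0$. Let $1\le j<P$, and let $\theta'\in\T^{r-1}$ be badly approximable, meaning that $\|h\theta'\|\ge ch^{-1/(r-1)}$ for all $h\ge1$. Such vectors are dense. For $r=1$ this coordinate is absent. Define
\[
\theta_n=(\theta',\ j/P+\sigma/n).
\]
From now on, constants may depend on $P$ and $\theta'$.

\medskip\noindent\emph{Step 2. Counting competitors.}
The last coordinate of $i\theta_n$ is $ij/P+\sigma i/n$. If $ij/P\ne z_0$ in $\T$, it does not lie strictly between the two points adjacent to $z^*$, and so $T_i\ge\tau(z_0)>\bar\tau$. In the remaining residue class it runs from $z_0$ to $z_0+\sigma$, where $\tau$ decreases at a rate bounded away from zero. Since $w(\cdot)$ is Lipschitz, in this class
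\[
T_i-\bar\tau\asymp(1-i/n)+\|i\theta'-\bar\phi'\|^2+|x_i-\bar x|^2 .
\]

The vector $P\theta'$ is also badly approximable. Any $N$ consecutive multiples of it are $cN^{-1/(r-1)}$-separated and, by transference \cite[Chapter V]{Cassels}, $CN^{-1/(r-1)}$-dense. For small $t$, consider the positions in the residue class with $1-i/n\le t$ and $\|i\theta'-\bar\phi'\|^2\le t$. Their number is at most $C(1+nt^{(r+1)/2})$, and it is at least $cnt^{(r+1)/2}$ once $nt^{(r+1)/2}$ is large. For $r=1$ both bounds are immediate. The content $x_i$ contributes a further factor comparable to $t^{k/2}$.

Put $\beta_n^\circ=n^{2/(D+1)}$, $U_i=\beta_n^\circ(T_i-\bar\tau)\ge0$, and $H_n(y)=\sum_i\PP(U_i\le y)$. The bounds above, together with $H_n\le n$, give
\[
H_n(y)\le C(1+y^{(D+1)/2})\quad(y\ge0),\qquad\liminf_nH_n(y)\ge cy^{(D+1)/2}\quad(y\ge C).
\]
Since $\PP(U_{(1)}>y)\le e^{-H_n(y)}$, the minimum $U_{(1)}$ is tight. Also $\sum_ie^{-U_i}$ has bounded mean. Hence $S_n=\sum_ie^{-(U_i-U_{(1)})}$ is tight. At $\beta_n=\beta_n^\circ$ we have $A_{(1)}=1/S_n$, which proves the first claim of part (1).

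\medskip\noindent\emph{Step 3. Collapse.}
Let $k\ge1$. A union bound over pairs and Lemma~\ref{lem:local}(c) give, for $h\le1/2$ and large $n$,
\[
\PP\bigl(U_{(1)}\le y,\ U_{(2)}-U_{(1)}\le h\bigr)\le C\sqrt h\,H_n(y)H_n(y+1).
\]
Thus $1/(U_{(2)}-U_{(1)})$ is tight. If $\beta_n/\beta_n^\circ\to\infty$, then in probability
\[
\frac1{A_{(1)}}-1\le S_n\exp\bigl(-(\beta_n/\beta_n^\circ-1)(U_{(2)}-U_{(1)})\bigr)\longrightarrow0 .
\]
This completes part (1).

\medskip\noindent\emph{Step 4. Fixed frequencies.}
Fix a rational $a\in(2/(D+1),2/k)$ and an integer $N$, and take $\beta_n=n^a$. Since $\E A_{(1)}$ is continuous in $\theta$, the sets
\[
\bigcup_{n\ge N}\{\theta:\E A_{(1)}>1-1/N\},\qquad\bigcup_{n\ge N}\{\theta:\E A_{(1)}<1/N\}
\]
are open. By Step 3, the closure of the first contains all the points $(\theta',j/P)$, so the first set is dense.

The second set contains every rational $\theta$. Indeed, the phase $\bar\phi$ in the proof of Theorem~\ref{thm:lower} then recurs at a positive fraction of the positions. Using those positions in that proof gives $\E A_{(1)}\le C_\theta\beta_n^{k/2}/n\to0$.

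By Baire's theorem, the intersection of these sets over $a$ and $N$ is a dense $G_\delta$. Monotonicity in $\beta_n$ extends the conclusion to all real $a$ in the interval.\qed

\section{Standard Frequencies: Proofs of Theorems~\ref{thm:standard} and~\ref{thm:lattice}}\label{app:standard}

For $m\in\Z^r\setminus\{0\}$, the field norm of $m\cdot\xi$ is a nonzero rational number with bounded denominator, and each conjugate of $m\cdot\xi$ is $O(|m|)$. This gives Liouville's inequality
\begin{equation}\label{eq:norm}
|m\cdot\xi|\ge c\,|m|^{1-r}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:standard}}
(1) Since $\pi$ is transcendental, $\theta=\xi/2\pi$ is irrational. Condition \eqref{eq:pi} is \eqref{eq:dio}, so Theorem~\ref{thm:dichotomy} applies.

\smallskip
(2) By Proposition~\ref{prop:suff}, it suffices to show that $\lambda(n,n^{-1/D})$ is unbounded. We use the classical device of comparing consecutive approximations. Suppose that it is bounded by $K$. For each large $n$ there is then a primitive vector $(m_0,m)\in\Z^{r+1}$ with
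\[
0<|m|\le Kn^{1/D},\qquad|m\cdot\theta-m_0|\le K/n .
\]
By \eqref{eq:norm}, $m_0\ne0$ for large $n$. Let $(m'_0,m')$ be the vector for $n+1$, and put $v=m_0'm-m_0m'$. Then $|v|\le Cn^{2/D}$ and
\[
|v\cdot\theta|=|m_0'(m\cdot\theta-m_0)-m_0(m'\cdot\theta-m_0')|\le Cn^{1/D-1}.
\]
Since $D\ge2r$, we get $|v|^{r-1}|v\cdot\xi|\le Cn^{(2r-1)/D-1}\to0$. So \eqref{eq:norm} forces $v=0$ for large $n$. The two primitive vectors are then proportional, hence equal up to sign. Thus a single vector serves for all large $n$, and $m\cdot\theta=m_0$. This contradicts irrationality.

\smallskip
(3) Let $\sigma=1/(2\pi s)$ range over a compact interval $J\subset(0,\infty)$. If $|m\cdot\xi|\max J\le1/2$, then $\|m\cdot\theta\|\ge c|m|^{1-r}$ by \eqref{eq:norm}. For every other $m$, the set of $\sigma\in J$ with $\|\sigma\,m\cdot\xi\|\le|m|^{-r-1/2}$ has measure at most $C|m|^{-r-1/2}$. These measures are summable over $\Z^r\setminus\{0\}$. Since $D\ge r+1$, the Borel--Cantelli lemma gives \eqref{eq:dio} for almost every $s$. Also, $\theta$ is irrational for all but countably many $s$.

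\smallskip
(4) Fix $K$. For large $n$, every $m$ with $0<|m|\le Kn^{1/D}$ has $|m\cdot\xi|/(2\pi s_n)\le1/2$. Hence \eqref{eq:norm} gives
\[
n\|m\cdot\theta\|\ge c_K\,n^{(k+1)/D}/s_n\longrightarrow\infty .
\]
So $\lambda(n,n^{-1/D})\to\infty$, and Proposition~\ref{prop:suff} applies.\qed

\subsection{Proof of Theorem~\ref{thm:lattice}}
We use the following case of \cite[Theorem 1.2]{SY}. The third obstruction listed there occurs only for lattices of even dimension, and is absent here.

\begin{theorem}[Shah and Yang]\label{thm:SY}
Let $r\ge2$ be even, let $\mathsf A$ be a real $2\times(r-1)$ matrix, and let $y$ have an absolutely continuous law on a compact segment of the line $\{(x,(1,x)\mathsf A):x\in\R\}\subset\R^r$. Assume the following.
\begin{enumerate}
\item[(i)] For each $K$, the inequality $|\mathsf Av+w|\le K|v|^{-r}$ has only finitely many solutions $v\in\Z^{r-1}\setminus\{0\}$, $w\in\Z^2$.
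\item[(ii)] If $r+1=jl$ with $j,l\ge2$, the line lies in no $(j-1)$-dimensional affine subspace defined over a real number field of degree $l$.
\end{enumerate}
Then, as $n\to\infty$, the law of $\{(n(m_0+m\cdot y),\,n^{-1/r}m):(m_0,m)\in\Z^{r+1}\}$ converges to the Haar probability measure on unimodular lattices.
\end{theorem}

\noindent\emph{Step 1. Equidistribution.}
We apply this to $y=-\xi/(2\pi s)$, which ranges over the line $\R\xi$. The rows of $\mathsf A$ are $0$ and $(\xi_2,\dots,\xi_r)/\xi_1$. A solution in (i) has $|w|\le C|v|$, so \eqref{eq:norm} gives $c|v|^{1-r}\le K|v|^{-r}$. This bounds $|v|$ and proves (i).

A subspace as in (ii) would give a $j$-dimensional subspace of $\mathbb C^{r+1}$, defined over the same field and containing $(1,0)$ and $(0,\xi)$. Its $l$ Galois conjugates all contain $(1,0)$. Their sum is therefore a rational subspace of dimension at most $1+l(j-1)<r+1$. Some nonzero rational linear form then vanishes on both $(1,0)$ and $(0,\xi)$. This contradicts the linear independence of $\xi_1,\dots,\xi_r$ over $\Q$, and proves (ii).

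With $\varepsilon=n^{-1/r}$, the lattice $\mathcal L^*$ in \eqref{eq:lattice} thus converges in law to a Haar-random lattice. So does $\mathcal L$, since duality preserves Haar measure.

\medskip\noindent\emph{Step 2. Convergence of the weights.}
Let $U$ be an independent uniform variable on $[0,1)$, and put
\[
\mathcal G_n=\mathcal L+\bigl(-U/n,\ (\psi-\phi^*)/\varepsilon\bigr).
\]
The box $(-1/n,0]\times[0,1/\varepsilon)^r$ is a fundamental domain of $\mathcal L$. Given $\mathcal L$, the shift is therefore exactly uniform, and $\mathcal G_n$ converges in law to $\mathcal G$.

Note that $0<(i-U)/n\le1$ exactly when $1\le i\le n$. For fixed $K$ and large $n$, the points $(u,z)\in\mathcal G_n$ with $0<u\le1$ and $|z|\le K$ thus correspond bijectively to the positions with $\|\psi+i\theta-\phi^*\|\le K\varepsilon$. At such a position, $x_i=x^*$ independently with probability $\mu\{x^*\}$, and in that case
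\[
\beta_nT_i=\tfrac\gamma2z^\top\mathsf Hz+o(1).
\]
Every other key has $\beta_nT_i\ge cK^2$ for large $n$, by Lemma~\ref{lem:local}(a).

Almost surely $\mathcal G$ has no point on the boundary of this region. Almost surely the first coordinates of its points are dense in $\R$, so infinitely many points are kept and $Y'_j\to\infty$. Letting $K\to\infty$ gives $(\beta_nT_{(j)})_j\Rightarrow(Y'_j)_j$. Since $\psi$ is uniform,
\[
\E\sum_ie^{-\beta_nT_i/2}=n\int e^{-\beta_nt/2}\,dF(t)\le C .
\]
Lemma~\ref{lem:softmax} now gives the convergence of the weights.

\medskip\noindent\emph{Step 3. Singularity.}
By the density of first coordinates, the lattice underlying $\mathcal G$ almost surely has a vector with first coordinate in $(0,1/6)$, and $\mathcal G$ has infinitely many points with first coordinate in $(0,1/2)$. The slab $0<u\le1$ therefore contains infinitely many disjoint four-term arithmetic progressions in $\mathcal G$. Almost surely one of them is kept entirely.

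The third difference of a quadratic form along a progression vanishes. Hence the limiting weights almost surely satisfy
\[
W_{j_1}W_{j_3}^3=W_{j_2}^3W_{j_4}\qquad\text{for some distinct }j_1,j_2,j_3,j_4 .
\]
Under \eqref{eq:poisson} this event has probability zero, because any four distinct $Y_j$ have a joint density.\qed

\end{document}
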